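# WHEN SHARED OUTPUT CORRECTION WORKS: A RAY-EQUIDISTRIBUTION CRITERION FOR FROZEN WAVE SURROGATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen PDE surrogate can often be repaired by a single affine map, fitted at a few sensors and applied at every grid point. Existing guarantees presuppose that a useful map of this kind exists. We determine when it does for random waves on a closed manifold. The true system differs from the surrogate by a small, merely measurable change of wave speed and a small Lipschitz nonlinear source. Both may be confined to a tiny region. We prove that a shared affine map of the forecast block asymptotically removes every such error **if and only if almost every ray equidistributes in space**. In that case the error reduces to a bias, a gain and a time shift, and one randomly placed sensor suffices to learn the correction. This holds at lead times arbitrarily far beyond the range of geometric optics. Otherwise even nonlinear, location-dependent maps of the block fail. For smooth wave-speed errors we also compute the optimal risk and forecast horizon. With relative error $\varepsilon$ and wavelength $h$, correction extends the horizon from $h/\varepsilon$ to $(h/\varepsilon)^2$ in negative curvature, in the high-frequency limit, and to $h/\varepsilon^2$ on the flat torus.

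## 1 INTRODUCTION

Output correction is an inexpensive response to a mismatch between training and deployment physics. Block-Recursive Output Correction (BROC; Anonymous, 2027) regresses the residual at a few sensors on the local block of forecast values. It applies the fitted map everywhere and obtains large full-field gains.

Why such a map should exist is not known. The analysis of BROC assumes that all locations share one relation between forecast and residual (its Assumption 3), and its authors leave localized residuals as an open case. There is good reason for doubt. The unknown physics has infinitely many degrees of freedom, may be nonlinear, and may act far from every sensor. The correction is affine and does not know where it is being applied.

We settle the question for a class of wave equations. Over a long forecast, each ray accumulates the model error along its path. If almost all rays spend the same fraction of time in each region, they accumulate the same error, and a local defect has a global and uniform effect. We show that this mechanism is both sufficient and necessary.

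We make three contributions:

- We characterize the geometries in which shared correction removes every small model error in our class, including rough, localized and nonlinear errors.
- We prove that BROC learns the correction from one fixed sensor, with a number of updates independent of the wavelength.
- We compute the least risk of any local block correction of a wave-speed error, and derive sharp forecast horizons in chaotic and flat geometries.

## 2 RELATED WORK

**Output correction.** Regression on model output goes back to Glahn & Lowry (1972). Recent methods correct frozen neural forecasters (Li et al., 2026; Fujimoto & Nishi, 2026; Anonymous, 2027). The BROC certificate bounds the gain in terms of residual moments, without deriving those moments from an equation. Temporal filters are known to remove time-stepping errors, which commute with the spatial operator (Koene et al., 2018). The errors studied here do not commute with it.

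**Perturbed waves.** Coda wave interferometry treats a small change of medium as a stretching of time (Snieder et al., 2002; Lobkis & Weaver, 2003), on the basis of path sums and statistical models. The physics of the Loschmidt echo relates sensitivity to ergodic averages (Gorin et al., 2006). It predicts both time scales of Section 5, the flat one as the "freeze" of Prosen & Žnidarič (2003). The closest rigorous results we know treat linear Schrödinger equations with smooth perturbations. Eswarathasan & Rivière (2017) reach logarithmic times on negatively curved surfaces. Rivière & Ueberschär (2019) describe the first critical time scale on the flat two-torus, and show that non-concentrated data suffer no decay there. Our criterion applies to every closed geometry, allows rough and nonlinear perturbations, and has no logarithmic time restriction. Our torus result identifies the later scale at which decay occurs.

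**Techniques.** Fixed-window averaging comes from quantum ergodicity (Shnirelman, 1974; Colin de Verdière, 1985; Zelditch, 1987), whose converse was studied by Sunada (1997). Marklof & Rudnick (2012) use equidistribution in position only, and Sjöstrand (2000) shows that ergodicity averages linear damping in the spectrum. Our amplitude equation is an instance of statistical linearization (Caughey, 1963). We also use a Krylov–Bogoliubov corrector and Rytov's exponential ansatz.

## 3 SHARED CORRECTION OF WAVE FORECASTS

### 3.1 Forecast and Model Error

Let $M$ be a closed, connected, smooth Riemannian manifold of dimension $n\ge2$. Its metric describes the nominal medium, and the flat torus is the usual periodic box. We normalize the volume measure to one and write $\langle v\rangle=\int_M v$. Let $P=\sqrt{-\Delta}$ have real orthonormal eigenfunctions $e_j$ and eigenvalues $0=\mu_0<\mu_1\le\cdots$.

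Fix a real, nonzero $f\in C_c^\infty(0,\infty)$. At wavelength $h$, the initial state is the random wave

$$\psi_0=N_h^{-1/2}\sum_j f(h\mu_j)\zeta_je_j,\qquad N_h=\sum_j f(h\mu_j)^2. \tag{1}$$

The real and imaginary parts of the $\zeta_j$ are independent standard normal variables. Let $\nu$ be the probability measure proportional to $f(r)^2r^{n-1}dr$.

The true field is $y=\partial_tu$, where

$$(1+\varepsilon v(x))\,\partial_t^2u-\Delta u=\delta\,g(x,\partial_tu),\qquad (\partial_tu+iPu)|_{t=0}=\psi_0,\qquad \delta=\varepsilon/h. \tag{2}$$

Here $v$ is bounded and $g$ is Lipschitz in its second argument. Both are unknown and only measurable in $x$. Each term has size $\varepsilon$ relative to $\partial_t^2u$, and $\delta$ is the error accumulated per unit time.

The frozen surrogate solves Equation 2 with $v=g=0$. Its forecast is

$$z(t)=\operatorname{Re}e^{itP}\psi_0,\qquad \mathbb E\|z(t)\|_{L^2}^2=1. \tag{3}$$

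### 3.2 Corrections and Risks

Frames are spaced $\kappa h$ apart, which is a fixed fraction of a period. The local forecast block is

$$Z_J(t,x)=\big(z(t+j\kappa h,x)\big)_{|j|\le J}. \tag{4}$$

A correction $\tilde z$ has full-field risk $\mathbb E\|y(t)-\tilde z\|_{L^2}^2$. We compare two classes:

- $\mathcal R_J^{\rm sh}(t)$ is the least risk of the shared affine maps $\tilde z(x)=z(t,x)+W^\top[1;Z_J(t,x)]$. These are the BROC corrections of the central frame.
- $\mathcal R_J^{\rm loc}(t)$ is the least risk of all measurable maps $\tilde z(x)=F(x,Z_J(t,x))$.

Both optima may use knowledge of $v$ and $g$. Clearly $\mathcal R_J^{\rm loc}\le\mathcal R_J^{\rm sh}$.

## 4 GUARANTEES

Let $\Phi^t$ be the geodesic flow on the unit cosphere bundle $S^*M$, with invariant probability measure $dx\,d\omega$. The ray average of a function $v$ on $M$ is

$$v_t(x,\omega)=\frac1t\int_0^t v(\Phi^s(x,\omega))\,ds. \tag{5}$$

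We say that **rays equidistribute** if $v_t\to\langle v\rangle$ almost everywhere for every smooth $v$. This holds whenever the flow is ergodic, and in particular in negative curvature. It also holds on flat tori. It fails on the round sphere.

Let $\mathsf N$ be standard normal. Put $c=(1+\varepsilon\langle v\rangle)^{-1/2}$, and define a bias $b$ and a gain $A$ by

$$b'=\mathbb E\,\langle g(\cdot,b+A\mathsf N)\rangle,\qquad A'=\tfrac12\,\mathbb E\big[\mathsf N\,\langle g(\cdot,b+A\mathsf N)\rangle\big],\qquad b(0)=0,\quad A(0)=1. \tag{6}$$

Theorem 1 states that, if rays equidistribute, then for every $\tau>0$,

$$\lim_{h,\delta\to0}\ \sup_{0\le t\le\tau/\delta}\ \mathbb E\big\|y(t)-b(\delta t)-A(\delta t)\,z(ct)\big\|_{L^2}^2=0. \tag{7}$$

The limit is joint, so the lead time $1/\delta$ may be arbitrarily large compared with $1/h$. The error removed is of order one: at $t=\tau/\delta$, the uncorrected risk tends to

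$$b(\tau)^2+\int\big|A(\tau)e^{-i\tau r\langle v\rangle/2}-1\big|^2\,d\nu(r).$$

Theorem 2 gives the converse. Without equidistribution, some smooth wave-speed error defeats every local block correction. Theorem 3 shows that, with equidistribution, the BROC update learns the correction from one sensor. When $g=0$, one early noiseless reading is enough (Corollary 1).

Two extensions follow directly. First, $|A'|\le C|A|$, so $A$ never vanishes. Applying Equation 7 twice therefore links any two members of the class in Equation 2, and the surrogate may carry its own small errors. Second, when $g=0$ the error is linear in the data, so Equation 7 holds for any data whose second-moment operator is dominated by that of $\psi_0$. This includes a band-limited point source at a uniformly random position. We obtain the stretching law of coda wave interferometry, in mean square over source and receiver.

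Appendix A contains the formal statements and proofs.

## 5 FORECAST HORIZONS

In this section $g=0$ and $v$ is smooth.

### 5.1 Optimal Risk

Define

$$\Gamma_x(r)=\int_{S_x^*M}e^{-i\delta t\,r\,v_t(x,\omega)/2}\,d\omega. \tag{8}$$

At fixed $\delta$ and $t$, Theorem 4 identifies the optimal high-frequency risks as

$$\mathcal E^{\rm loc}(\delta,t)=1-\int\big\langle|\Gamma_\cdot(r)|^2\big\rangle\,d\nu,\qquad \mathcal E^{\rm sh}(\delta,t)=1-\int\big|\langle\Gamma_\cdot(r)\rangle\big|^2\,d\nu. \tag{9}$$

Expanding to second order in $\delta$ shows that shared correction removes the fraction $\langle v\rangle^2/\|v_t\|^2_{L^2(S^*M)}$ of the uncorrected MSE as $\delta\to0$. Consider a defect with nonzero mean and support of volume $\vartheta$. As $t\to0$, the removed fraction is at most $\vartheta$. As $t\to\infty$, it tends to one if rays equidistribute. Localization is then an obstacle only at short lead times.

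### 5.2 Sharp Horizons

In negative curvature, let $\sigma^2=\lim_{t\to\infty}t\operatorname{Var}(v_t)$. At $t=s/\delta^2$, both optimal risks tend to

$$1-\int e^{-s\sigma^2r^2/4}\,d\nu(r). \tag{10}$$

On $\mathbb R^n/2\pi\mathbb Z^n$, at $t=s/(\varepsilon\delta)$ and with the block centered at $ct$, both tend to

$$1-\int\Big|\int_{S^{n-1}}e^{isrQ(\omega)}d\omega\Big|^2d\nu(r),\qquad Q(\omega)=\frac18\sum_{q\in\mathbb Z^n\setminus0}\frac{|q|^2|\hat v(q)|^2}{(\omega\cdot q)^2}. \tag{11}$$

These limits vanish as $s\to0$. For nonconstant $v$, they are positive for every $s>0$. Nonlinearity and location dependence bring no advantage in either geometry.

Table 1: Lead time at which the error becomes of order one. The last two rows assume that $v$ is nonconstant and $\langle v\rangle\ne0$.

| Geometry | Uncorrected | Best block correction | Result |
|---|---|---|---|
| Rays do not equidistribute, suitable $v$ | $h/\varepsilon$ | $h/\varepsilon$ | Theorem 2 |
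| Negative curvature | $h/\varepsilon$ | $(h/\varepsilon)^2$ | Theorem 5 |
| Flat torus | $h/\varepsilon$ | $h/\varepsilon^2$ | Theorem 6 |

## 6 DISCUSSION

The results concern weakly perturbed waves without boundaries. They do not cover the dissipative benchmarks on which BROC was tested, and they give no convergence rate for a general geometry. The lower bounds fix the number of frames before $h\to0$, although that number is arbitrary. The converse in Theorem 2 and the horizon in Theorem 5 are obtained by sending $h\to0$ before $\delta\to0$. Whether Equation 10 persists when $\delta$ is a power of $h$ remains open.

## 7 CONCLUSION

For waves, the premise of shared output correction is equivalent to a property of the nominal medium. When rays equidistribute, rough and nonlinear model errors reduce to three numbers that one sensor can learn. When they do not, no local block map removes every error.

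## AI USE STATEMENT

The results and text of this paper were produced by an AI system.

## A THEORETICAL DETAILS

### A.1 Notation and standard facts

**Assumption 1.** The functions $v$ and $g$ are real, measurable, and independent of $h$ and $\delta$. We have $|v|\le L$ and $|g(x,0)|\le L$, and $g(x,\cdot)$ is $L$-Lipschitz. We take $\varepsilon L\le1/2$.

**Assumption 2.** The frames resolve the wave: $\operatorname{supp}f\subset(0,\pi/\kappa)$.

Real weights $w_j$ on the block have transfer function $G(r)=\sum_{|j|\le J}w_je^{ij\kappa r}$. By Assumption 2, the restriction of any smooth complex function to $\operatorname{supp}f$ extends to a smooth $2\pi/\kappa$-periodic function with Hermitian symmetry. That extension has real Fourier coefficients. Transfer functions therefore approximate smooth functions uniformly on $\operatorname{supp}f$ and are dense in $L^2(\nu;\mathbb C)$.

Write $\|F\|_{\mathbb E}=(\mathbb E\|F\|_{L^2}^2)^{1/2}$. The state $\psi=\partial_tu+iPu$ satisfies $y=\operatorname{Re}\psi$ and

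$$\psi'+\varepsilon v\operatorname{Re}\psi'=iP\psi+\delta g(x,\operatorname{Re}\psi). \tag{12}$$

The linear part preserves $\int(1+\varepsilon v)(\operatorname{Re}\psi)^2+(\operatorname{Im}\psi)^2$, which is uniformly equivalent to $\|\psi\|_{L^2}^2$. Since $g$ is Lipschitz, there is a unique global mild solution.

Let $\Psi$ denote the semiclassical pseudodifferential operators compactly microlocalized in $T^*M\setminus0$, with principal symbol $\mathrm{sym}(B)$. Extend $\Phi^t$ homogeneously and let $H$ be its generator. We use three standard facts. See Zworski (2012) for the first two and Dinh (2017) for the third.

**(F1) Calculus.** Operators in $\Psi$ are uniformly bounded on $L^2$, and have norm $O(h)$ if their symbol vanishes. The class is closed under products, adjoints, and multiplication by $hP$ or by smooth functions, with the corresponding operations on symbols. For $m\in C_c^\infty(0,\infty)$, it contains $m(hP)$, with symbol $m(|\xi|)$. The operators $i[P,B]$ and $e^{itP}Be^{-itP}$ belong to $\Psi$, locally uniformly in $t$. Their symbols are $H\,\mathrm{sym}(B)$ and $\mathrm{sym}(B)\circ\Phi^t$.

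**(F2) Local Weyl law.** We have $N_h\asymp h^{-n}$ and $\#\{j:h\mu_j\le K\}\le C_KN_h$. The diagonal kernel of $B\in\Psi$ is $C_Mh^{-n}(\int\mathrm{sym}(B)\,d\xi+O(h))$. Consequently, uniformly in $x$,

$$\mathbb E\big[\operatorname{Re}(B\psi_0)(x)\operatorname{Re}(B'\psi_0)(x)\big]\to\operatorname{Re}\iint\big(\mathrm{sym}(B)\,\overline{\mathrm{sym}(B')}\big)(x,r\omega)\,d\omega\,d\nu(r). \tag{13}$$

**(F3) Dispersion.** There is $s_0>0$ such that, for $|s|\le s_0$, the kernel of $e^{isP}f(hP)^2$ is bounded by $Ch^{-n}(1+|s|/h)^{-(n-1)/2}$.

The law of $\psi_0$ is invariant under $e^{itP}$. Equation 13 therefore holds for $e^{itP}\psi_0$ uniformly over all real $t$. This lets us use geometric optics on bounded windows only.

### A.2 Main results

**Theorem 1.** *If rays equidistribute, then Equation 7 holds for every $\tau>0$ and every $(v,g)$ satisfying Assumption 1.*

**Theorem 2.** *The following are equivalent.*

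*(a) Rays equidistribute.*

*(b) For every $(v,g)$ satisfying Assumption 1 and every $\tau>0$,*
$$\lim_{J\to\infty}\limsup_{h,\delta\to0}\sup_{0\le t\le\tau/\delta}\mathcal R_J^{\rm sh}(t)=0.$$

*(c) For every smooth $v$, with $g=0$,*
$$\lim_{J\to\infty}\limsup_{h,\delta\to0}\mathcal R_J^{\rm loc}(1/\delta)=0.$$

For the next result, draw one sensor location $x$ uniformly and keep it fixed. Observe $k$ runs with independent initial states at lead $t=\tau/\delta$. The readings $y_i^{\rm obs}$ equal $y_i(t,x)$ plus independent noise from a fixed centered law of finite variance. With $\phi_i=[1;Z_{J,i}(t,x)]$ and fixed $\lambda>0$, the BROC state without forgetting is

$$W_k=\Big(\lambda I+\sum_{i\le k}\phi_i\phi_i^\top\Big)^{-1}\sum_{i\le k}\phi_i\big(y_i^{\rm obs}-z_i(t,x)\big). \tag{14}$$

Let $\mathcal R(W_k)$ be its full-field risk on a new run at the same lead.

**Theorem 3.** *Suppose rays equidistribute. For every $\eta>0$ there are $J$ and $k_0$ such that, for each $k\ge k_0$,*
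$$\limsup_{h,\delta\to0}\mathbb P\big(\mathcal R(W_k)\ge\eta\big)\le\eta.$$
*The values $J$ and $k_0$ depend on $(v,g)$ only through $b(\tau)$, $A(\tau)$ and $\tau\langle v\rangle$.*

**Corollary 1.** *Suppose rays equidistribute and $g=0$. Let $h,\delta\to0$, $t_0\to\infty$ and $\delta t_0\to0$. At a uniformly random $x$, set*
$$\hat c=1+\frac{y(t_0,x)-z(t_0,x)}{t_0\,\partial_tz(t_0,x)}.$$
*Then, on the same run, $\|y(t)-z(\hat ct)\|_{L^2}\to0$ in probability for any deterministic $0\le t\le\tau/\delta$.*

**Theorem 4.** *Let $v$ be smooth and $g=0$, and fix $\delta,t>0$. As $h\to0$, the risks $\mathcal R_J^{\rm loc}(t)$ and $\mathcal R_J^{\rm sh}(t)$ converge. As $J\to\infty$, their limits decrease to the values in Equation 9. The uncorrected risk tends to $\int|e^{-i\delta trv_t/2}-1|^2\,dx\,d\omega\,d\nu$.*

**Theorem 5.** *Let $M$ have negative sectional curvature, let $v$ be smooth, and fix $s>0$. As $\delta\to0$, both $\mathcal E^{\rm loc}(\delta,s/\delta^2)$ and $\mathcal E^{\rm sh}(\delta,s/\delta^2)$ tend to Equation 10. Moreover, $\sigma>0$ unless $v$ is constant.*

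**Theorem 6.** *Let $M=\mathbb R^n/2\pi\mathbb Z^n$, let $v$ be smooth, and let $g=0$. Fix $s,\beta>0$, and let $h,\delta\to0$ with $\delta\ge h^\beta$. Put $t=s/(\varepsilon\delta)$ and center the forecast block at $ct$. Then both optimal risks converge, and their limits decrease to Equation 11 as $J\to\infty$. This value is positive unless $v$ is constant.*

### A.3 Averaging and negligible forcing

Let $Y$ be a random curve that is $C^1$ in $L^2$ and continuous in $H^1$. Define its defect $R$ by

$$\delta R=Y'-iPY+\varepsilon v\operatorname{Re}Y'-\delta g(x,\operatorname{Re}Y). \tag{15}$$

For $K\ge1$ and $S>0$, let $\Pi=\mathbf 1_{[0,K]}(hP)$ and put

$$\mathcal AR(t)=\frac1S\int_0^Se^{-isP}\Pi R(t+s)\,ds,\qquad [R]_{K,S}=\sup_{0\le t\le\tau/\delta}\big(\|\mathcal AR(t)\|_{\mathbb E}+\|(1-\Pi)R(t)\|_{\mathbb E}\big).$$

**Lemma 1.** *Suppose $\|R(t)\|_{\mathbb E}\le R_0$ on $[0,\tau/\delta+S]$. Then, for $0\le t\le\tau/\delta$,*

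$$\|\psi(t)-Y(t)\|_{\mathbb E}\le C_{\tau,L}\big(\|\psi_0-Y(0)\|_{\mathbb E}+\delta t\,[R]_{K,S}+\delta(KS+h)R_0\big). \tag{16}$$

*Proof.* Set $X(t)=S^{-1}\int_0^S(S-s)e^{-isP}\Pi R(t+s)\,ds$. Differentiation gives
$$X'-iPX=\mathcal AR-\Pi R.$$
Since $X=\Pi X$, we have $\|X\|_{\mathbb E}\le SR_0$ and $\varepsilon\|X'\|_{\mathbb E}\le\delta(KS+2h)R_0$. The curve $\tilde Y=Y+\delta X$ has defect
$$\tilde R=(1-\Pi)R+\mathcal AR+\varepsilon v\operatorname{Re}X'-\big(g(x,\operatorname{Re}\tilde Y)-g(x,\operatorname{Re}Y)\big).$$
Thus $\|\tilde R\|_{\mathbb E}\le[R]_{K,S}+C\delta(KS+h)R_0$.

The difference $\psi-\tilde Y$ solves the linear part of Equation 12 with a source of norm at most $\delta L\|\psi-\tilde Y\|+\delta\|\tilde R\|$. Duhamel's formula and the inequalities of Minkowski and Gronwall give
$$\|\psi(t)-\tilde Y(t)\|_{\mathbb E}\le Ce^{C\delta t}\Big(\|\psi_0-\tilde Y(0)\|_{\mathbb E}+\delta\int_0^t\|\tilde R\|_{\mathbb E}\Big).$$
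Finally, $\|\tilde Y-Y\|_{\mathbb E}\le\delta SR_0$. □

For a family of forcings indexed by $h$ and $\delta$, define the seminorm

$$\mathcal N(R)=\limsup_{K\to\infty}\limsup_{S\to\infty}\limsup_{h,\delta\to0}\,[R]_{K,S}\ \le\ 2\limsup_{h,\delta\to0}\sup_{0\le t\le(\tau+1)/\delta}\|R(t)\|_{\mathbb E}. \tag{17}$$

Let $\varphi(t)=e^{ictP}\psi_0$. The standard deviation $\varsigma(x)$ of $\operatorname{Re}\varphi(t,x)$ is independent of $t$ and tends uniformly to one, by Equation 13. Put $\hat z=\operatorname{Re}\varphi/\varsigma$. Let $\mathsf H_j$ be the orthonormal Hermite polynomials.

**Lemma 2.** *Let $w\in L^2(M)$ be real and $m\in C_c^\infty(0,\infty)$. Then $\mathcal N(R)=0$ in each of the following cases:*

1. *$R=w$, with $\langle w\rangle=0$;*
2. *$R=w\,\overline{m(hP)\varphi}$;*
3. *$R=w\,\mathsf H_j(\hat z)$, with $j\ge2$;*
4. *$R=w\,m(hP)\varphi$, with $\langle w\rangle=0$, provided that rays equidistribute.*

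*Proof.* In every case $\|R\|_{\mathbb E}\le C\|w\|_{L^2}$, by Equation 13. By Equation 17, we may assume that $w$ is smooth.

We then have $\|\nabla R\|_{\mathbb E}\le C/h$. For case 3, note that $\nabla\hat z(x)$ is the component of $\nabla\operatorname{Re}\varphi(x)/\varsigma(x)$ independent of $\hat z(x)$. Hence $\mathbb E|\nabla\mathsf H_j(\hat z)|^2\le j\,\mathbb E|\nabla\operatorname{Re}\varphi|^2/\varsigma^2$. In all cases it follows that $\|(1-\Pi)R\|_{\mathbb E}\le C/K$. It remains to bound $\mathcal AR$.

*Case 1.* The spectral theorem gives $\|\mathcal AR\|\le2\|w\|/(\mu_1S)$.

*Case 2.* Let $D$ be any bounded operator. Orthogonality of the $\zeta_l$ gives

$$\|\mathcal A\,\overline{D\varphi}\|_{\mathbb E}^2=\frac2{N_h}\sum_lf(h\mu_l)^2\Big\|\frac1S\int_0^Se^{-is(P+c\mu_l)}ds\ \Pi\,\overline{De_l}\Big\|^2\le\frac{C\|D\|^2h^2}{S^2}. \tag{18}$$

The inequality uses $P\ge0$ and the fact that $h\mu_l$ is bounded below in the sum. Take $D=w\,m(hP)$.

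*Case 3.* Let $\rho(x,x')=\mathbb E[\hat z(t+s,x)\hat z(t+s',x')]$. This is the real part of the kernel of $e^{ic(s-s')P}f(hP)^2$, divided by $N_h\varsigma(x)\varsigma(x')$. Hence $\|\rho\|_{L^2(M\times M)}\le CN_h^{-1/2}$.

The covariance of $R(t+s,x)$ and $R(t+s',x')$ is $w(x)w(x')\rho^j$. Since $j\ge2$ and $|\rho|\le1$, Cauchy–Schwarz for kernels gives
$$\big|\mathbb E\big(\Pi e^{-isP}R(t+s),\,\Pi e^{-is'P}R(t+s')\big)_{L^2}\big|\le\|\Pi\|_{\rm HS}\|w\|_\infty^2\|\rho\|_{L^2}\|\rho\|_\infty\le C_K\|\rho\|_\infty.$$
For $|s-s'|\le s_0/2$, (F3) and $n\ge2$ bound this by $C_K(1+|s-s'|/h)^{-1/2}$. Split $[0,S]$ into intervals of length between $s_0/4$ and $s_0/2$. Integrating on each and applying the triangle inequality gives $\|\mathcal AR\|_{\mathbb E}\le C_Kh^{1/4}$.

*Case 4.* Replacing $e^{icsP}\varphi(t)$ by $e^{isP}\varphi(t)$ costs $O(\delta S)$. Thus $\mathcal AR(t)=\Pi B_S\varphi(t)+O(\delta S)$, where
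$$B_S=\frac1S\int_0^Se^{-isP}w\,m(hP)e^{isP}ds.$$
By (F1), $B_S$ has symbol $m(|\xi|)\,w_S\circ\Phi^{-S}$. Equation 13 and invariance of $dx\,d\omega$ give
$$\limsup_{h,\delta\to0}\sup_t\|\mathcal AR(t)\|_{\mathbb E}\le C\|w_S\|_{L^2(S^*M)}.$$
By equidistribution and bounded convergence, this tends to zero as $S\to\infty$. □

### A.4 Reduction to bias, gain and time shift

*Proof of Theorem 1.* Equation 6 has a globally Lipschitz right-hand side. Thus $b,A,b',A'$ exist and are Lipschitz on $[0,\tau+1]$. Set
$$Y(t)=b(\delta t)+A(\delta t)\varphi(t),\qquad \chi=ihP\varphi.$$
Then $Y(0)=\psi_0$ and $\operatorname{Re}Y(t)=b(\delta t)+A(\delta t)z(ct)$.

Insert $Y$ into Equation 15, using $P1=0$, $c=1-\varepsilon\langle v\rangle/2+O(\varepsilon^2)$ and $\varsigma\to1$. The defect is $R(t)=R^{\delta t}(t)+o(1)$, uniformly in $\|\cdot\|_{\mathbb E}$, where

$$R^a=b'(a)+A'(a)\varphi+A(a)\Big(v\operatorname{Re}\chi-\tfrac12\langle v\rangle\chi\Big)-g\big(x,b(a)+A(a)\hat z\big). \tag{19}$$

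Fix $a$ and expand the last term:
$$g(x,b+A\hat z)=\sum_{j\ge0}g_j(x)\mathsf H_j(\hat z),\qquad\sum_j\|g_j\|_{L^2}^2<\infty.$$
Each $\hat z(t,x)$ is exactly standard normal, so this series converges in $\|\cdot\|_{\mathbb E}$ uniformly in $t,h,\delta$. Equation 6 says that $b'=\langle g_0\rangle$ and $A'=\langle g_1\rangle/2$. Also $g_1\hat z=g_1\operatorname{Re}\varphi+o(1)$. Therefore

$$\begin{aligned}R^a={}&-(g_0-\langle g_0\rangle)+\tfrac12\big(Av\bar\chi-g_1\bar\varphi\big)-\sum_{j\ge2}g_j\mathsf H_j(\hat z)\\&+\tfrac12\big(A(v-\langle v\rangle)\chi-(g_1-\langle g_1\rangle)\varphi\big)+o(1).\end{aligned} \tag{20}$$

The four groups are covered by the four cases of Lemma 2, and Equation 17 controls the tail of the series. Hence $\mathcal N(R^a)=0$ for every $a$.

Equation 19 also gives $\|R^a(t)-R^{a'}(t)\|_{\mathbb E}\le C|a-a'|$. Choose a finite $\eta$-net of $[0,\tau+1]$. On each window $[t,t+S]$, the defect is within $C(\eta+\delta S)+o(1)$ of $R^a$ for one point $a$ of the net. Thus $\mathcal N(R)\le C\eta$ for every $\eta>0$, and $\mathcal N(R)=0$.

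The defect is uniformly bounded. In Lemma 1, let $h,\delta\to0$, then $S\to\infty$, then $K\to\infty$. Taking real parts gives Equation 7. □

### A.5 Optimal risks and the converse

**Lemma 3.** *Let $g=0$ and center the block at $t'$. Along a limit with $h\to0$, suppose that $\mathbb Ey(t,x)^2\to1$ in $L^1(M)$. Suppose also that, for a bounded function $\Gamma$ and every $j$,*
$$\mathbb E[y(t,x)z(t'+j\kappa h,x)]\to\operatorname{Re}\int\Gamma_x(r)e^{-ij\kappa r}d\nu(r)\quad\text{in }L^2(M).$$
*Then both optimal risks converge, and their limits decrease to the expressions in Equation 9 as $J\to\infty$.*

*Proof.* At almost every $x$, the truth and the block are jointly centered Gaussian. The best measurable predictor is therefore linear, and intercepts do not help in either class. For weights with transfer function $G$, the risk at $x$ is a quadratic polynomial in the weights, with limit
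$$1-\int|\Gamma_x|^2d\nu+\int|\Gamma_x-G|^2d\nu.$$
By Equation 13, its quadratic part converges uniformly in $x$ to the positive definite form $\int|G|^2d\nu$. Its linear part converges in $L^2(M)$ and its constant part in $L^1(M)$. The minima therefore converge, whether taken before or after integration in $x$. Density of transfer functions completes the proof. □

*Proof of Theorem 4.* Let $\chi_0\in C_c^\infty(0,\infty)$ equal one near $\operatorname{supp}f$, and put
$$a_s=\chi_0(|\xi|)\exp\Big(-\frac{i\delta|\xi|}2\int_0^sv\circ\Phi^{s'}ds'\Big).$$
This symbol satisfies $\partial_sa_s-Ha_s+\frac{i\delta}2v|\xi|a_s=0$. Let $B_s\in\Psi$ be its quantization and set $Y(s)=B_se^{isP}\psi_0$. Then $Y(0)=\psi_0+O(h)$. With $D_s=\frac i2vB_shP$, the defect satisfies
$$\delta R=\big(B_s'-i[P,B_s]+\delta D_s\big)e^{isP}\psi_0+\delta\,\overline{D_se^{isP}\psi_0}+O(h).$$
The operator in parentheses has zero symbol, so its contribution is $O(h)$.

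Take $S=h^{1/2}$. Freezing $D_s$ on a window costs $O(S)$. Equation 18 with $c=1$ then gives $\|\mathcal AR\|_{\mathbb E}=O(h^{1/2})$. Since $hPD_s$ is bounded, $\|(1-\Pi)R\|_{\mathbb E}\le C/K+O(h)$. Applying Lemma 1 with $h\to0$ and then $K\to\infty$ yields
$$\|\psi(t)-B_te^{itP}\psi_0\|_{\mathbb E}\to0.$$
Equation 13 now gives the uncorrected risk. It also verifies the hypotheses of Lemma 3, with $\Gamma$ as in Equation 8. □

We use the following elementary fact twice. The characteristic function of a nonconstant real random variable has modulus less than one outside a countable set.

*Proof of Theorem 2.* Assume (a). Write $ct=t+h\theta$, where $\theta$ stays bounded for $t\le\tau/\delta$. For real weights,
$$\Big\|z(ct)-\sum_jw_jz(t+j\kappa h)\Big\|_{\mathbb E}\le\sup_{r\in\operatorname{supp}f}|e^{ir\theta}-G(r)|.$$
By Section A.1, the right side can be made arbitrarily small for large $J$, uniformly over bounded $\theta$. Theorem 1 now gives (b). Clearly (b) implies (c).

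Suppose (a) fails. By Birkhoff's theorem, some smooth $v$ has $v_t\to v^*$ almost everywhere, with $v^*$ invariant and nonconstant. By Theorem 4, for every $J$,
$$\limsup_{h,\delta\to0}\mathcal R_J^{\rm loc}(1/\delta)\ge\lim_{\delta\to0}\mathcal E^{\rm loc}(\delta,1/\delta)=1-\iint\Big|\int e^{-irv^*(x,\omega)/2}d\omega\Big|^2d\nu\,dx.$$
Suppose the right side vanishes. Since $\nu$ has a density, $v^*(x,\cdot)$ is then essentially constant for almost every $x$. Write $v^*=w(x)$. For every smooth vector field $V$, invariance gives
$$0=\iint w\,H(\omega\cdot V)\,d\omega\,dx=\frac1n\int_Mw\operatorname{div}V.$$
As $M$ is connected, $w$ is constant, which is a contradiction. The lower bound is thus positive and independent of $J$, so (c) fails. □

### A.6 Learning from one sensor

*Proof of Theorem 3.* Let $\mathsf z$ be the centered stationary Gaussian process with covariance $\int\cos(r\theta)\,d\nu(r)$ at lag $\theta$. Fix $J$ and $k$. By Theorem 1 and the uniformity in Equation 13, the $k$ pairs of blocks and true values converge jointly in law to independent copies of
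$$\Big((\mathsf z(j\kappa))_{|j|\le J},\ \ b(\tau)+A(\tau)\,\mathsf z(-\tau\langle v\rangle/2)\Big).$$
The same results show that the coefficients of the quadratic polynomial $\mathcal R(W)$ converge to those of the risk $\mathcal R_\infty(W)$ in this model. Equation 14 is continuous in the data. Hence $\mathcal R(W_k)$ converges in law to $\mathcal R_\infty(W_k^\infty)$, where $W_k^\infty$ is fitted in the limit model.

Choose $J$ with $\min\mathcal R_\infty<\eta/2$, using density of transfer functions. The limiting Gram matrix is positive definite. By the law of large numbers, $W_k^\infty$ converges to the minimizer as $k\to\infty$. So $\mathbb P(\mathcal R_\infty(W_k^\infty)\ge\eta)\le\eta$ for all large $k$. The portmanteau theorem completes the proof. □

*Proof of Corollary 1.* Here $b=0$ and $A=1$. Divide Equation 16 by $\delta t_0$ and use $\mathcal N(R)=0$ and $t_0\to\infty$. This gives $\|y(t_0)-z(ct_0)\|_{\mathbb E}=o(\delta t_0)$. The Taylor remainder of $z(ct_0)$ about $t_0$ is $O(\delta^2t_0^2)$. Therefore
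$$\|y(t_0)-z(t_0)-(c-1)t_0\,\partial_tz(t_0)\|_{\mathbb E}=o(\delta t_0).$$
The variable $h\,\partial_tz(t_0,x)$ converges in law to a nondegenerate Gaussian. Hence $\hat c-c=o_{\mathbb P}(\delta h)$. For $t\le\tau/\delta$,
$$\|z(\hat ct)-z(ct)\|_{L^2}\le|\hat c-c|\,t\,\|P\psi_0\|_{L^2}=o_{\mathbb P}(1).$$
Combine this with Theorem 1. □

### A.7 Negative curvature

*Proof of Theorem 5.* We use four published results for closed negatively curved manifolds.

1. The geodesic flow is mixing, and its weak stable foliation has absolutely continuous holonomies (Anosov, 1967).
2. Under $dx\,d\omega$, the variable $\sqrt t\,(v_t-\langle v\rangle)$ converges in law to $N(0,\sigma^2)$. If $\sigma=0$, then $v-\langle v\rangle$ integrates to zero on every closed geodesic (Ratner, 1973; Livšic, 1972).
3. The same limit law holds under every absolutely continuous probability measure (Eagleson, 1976).
4. A smooth function on $M$ whose integrals over all closed geodesics vanish is zero (Croke & Sharafutdinov, 1998).

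Results 2 and 4 give the claim about $\sigma$.

Fix $x$. The fibers $S_{x'}^*M$ are transverse to the weak stable foliation. For $x'$ in a small ball about $x$, push the uniform measure on $S_x^*M$ to $S_{x'}^*M$ by the holonomy, and average over $x'$. By result 1, the resulting measure on $S^*M$ is absolutely continuous. Paired geodesics approach each other exponentially after a bounded time shift. Their values of $tv_t$ therefore differ by $O(1)$, uniformly in $t$. By result 3, the central limit theorem holds under the uniform measure on $S_x^*M$.

At $t=s/\delta^2$ we have $\delta t=\sqrt{st}$. Hence, for every $x$ and $r$,
$$e^{i\delta tr\langle v\rangle/2}\,\Gamma_x(r)\to e^{-s\sigma^2r^2/8}.$$
The phase factor does not depend on $x$. Dominated convergence in both expressions of Equation 9 gives Equation 10. □

### A.8 Flat torus

*Proof of Theorem 6.* We construct approximate eigenfunctions for most frequencies and then sum over frequencies.

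*Good frequencies.* Let $\mathcal D_\gamma$ be the set of unit vectors $\omega$ with $|\omega\cdot q|\ge\gamma|q|^{-n}$ for all $q\in\mathbb Z^n\setminus0$. Its complement has measure $O(\gamma)$, and the series for $Q$ converges uniformly on it.

Consider $p\in\mathbb Z^n$ with $h|p|\in\operatorname{supp}f$. Call $p$ good if the cube $p+[0,1)^n$ contains a point with direction $\omega\in\mathcal D_\gamma$. The remaining cubes lie outside the cone over $\mathcal D_\gamma$, so they contribute a fraction $O(\gamma)$ of $N_h$.

Put $N=h^{-1/(n+3)}$. For good $p$, any such $\omega$, and $0<|q|\le2N$,

$$|q|^2+2p\cdot q=2|p|\,\omega\cdot q+O(N^2)=2|p|\,(\omega\cdot q)(1+o(1)). \tag{21}$$

The estimate is uniform at fixed $\gamma$, since $hN^{n+2}\to0$.

*Approximate eigenfunctions.* Write $1+\varepsilon v=c^{-2}(1+\tilde\varepsilon w)$, with $w=v-\langle v\rangle$ and $\tilde\varepsilon=c^2\varepsilon$. Let $w^N$ keep the modes $|q|\le N$ of $w$. Smoothness and $\varepsilon\ge h^{\beta+1}$ give $\|w-w^N\|_\infty=O(\varepsilon^2)$.

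Let $\mathcal L=\Delta+2ip\cdot\nabla$. Define mean-zero trigonometric polynomials $\theta_1,\theta_2$ and a number $\Lambda_2$ by
$$\mathcal L\theta_1=-|p|^2w^N,\qquad\Lambda_2=-\langle\nabla\theta_1\cdot\nabla\theta_1\rangle,\qquad\mathcal L\theta_2=-\nabla\theta_1\cdot\nabla\theta_1-\Lambda_2.$$
The dot product here is bilinear. By Equation 21, $\mathcal L^{-1}$ multiplies each relevant mode by $O(h|q|^n)$. Thus $\theta_1$ and $\theta_2$ are $O(h^{-1})$ in every $C^l$ norm. Moreover,

$$\Lambda_2=\sum_{0<|q|\le N}\frac{|p|^4|q|^2|\hat v(q)|^2}{(2p\cdot q)^2-|q|^4}=2|p|^2\big(Q(\omega)+o(1)\big). \tag{22}$$

Set $E_p=\exp(ip\cdot x+\tilde\varepsilon\theta_1+\tilde\varepsilon^2\theta_2)$ and $\Lambda=|p|^2+\tilde\varepsilon^2\Lambda_2$. Then $e^{-ip\cdot x}E_p=1+O(\delta)$ in $C^1$. Direct substitution gives
$$\frac{\Delta E_p+\Lambda(1+\tilde\varepsilon w)E_p}{E_p}=\tilde\varepsilon|p|^2(w-w^N)+\tilde\varepsilon^3(2\nabla\theta_1\cdot\nabla\theta_2+\Lambda_2w)+\tilde\varepsilon^4\nabla\theta_2\cdot\nabla\theta_2=O(\varepsilon^3h^{-2}).$$

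Let $\Omega_p=c\sqrt\Lambda$. The function $e^{i\Omega_pt}E_p/(i|p|)$ solves the true wave equation with a source of size $O(\varepsilon^3/h)$. Its initial data are within $O(\delta)$ in energy norm of $(e^{ip\cdot x}/(i|p|),\,e^{ip\cdot x})$. Let $y_p$ be the time derivative of the exact complex solution with the latter data. At $t=sh/\varepsilon^2$, the energy estimate and Equation 22 give

$$\|y_p(t)-e^{ip\cdot x+i\Omega_pt}\|_{L^2}=O(\delta+\varepsilon),\qquad(\Omega_p-c|p|)\,t=s\,h|p|\,Q(\omega)+o(1). \tag{23}$$

*Summation.* For the remaining $p$, set $\Omega_p=c|p|$. Energy conservation gives $\|y_p\|_{L^2}\le C$, with $C$ independent of $\gamma$. We have $y=\operatorname{Re}\sum_p\hat\psi_0(p)y_p$, and the $\hat\psi_0(p)$ are independent circular Gaussians. Hence
$$\Big\|y(t)-\operatorname{Re}\sum_p\hat\psi_0(p)e^{ip\cdot x+i\Omega_pt}\Big\|_{\mathbb E}\le C\sqrt\gamma+o(1).$$
The approximating field has variance one at every point. Its covariance with $z(ct+j\kappa h,x)$ is
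$$N_h^{-1}\sum_pf(h|p|)^2\cos\big((\Omega_p-c|p|)t-j\kappa h|p|\big).$$
Write this sum as an integral over $\xi$, with $p=\lfloor\xi/h\rfloor$. By Equation 23, the integrand converges wherever $\xi/|\xi|\in\mathcal D_\gamma$. Dominated convergence, followed by $\gamma\to0$, verifies the hypotheses of Lemma 3 with
$$\Gamma_x(r)=\int_{S^{n-1}}e^{isrQ(\omega)}d\omega.$$
This does not depend on $x$, so both limiting risks equal Equation 11.

If $\hat v(q)\ne0$ for some $q\ne0$, then $Q$ is essentially unbounded near $\omega\perp q$. It is therefore nonconstant, and $|\Gamma_x(r)|<1$ for $\nu$-almost every $r$. The limiting risk is positive. □
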